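# Reasoning about Complex Networks over Time: A Tight Convergence Bound and Time–Memory Lower Bounds for MANCaLog

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion in a network with many attributes can be described by a program $P$ in the logic programming language MANCaLog, and its outcome is found by iterating an operator $\Gamma$. Shakarian, Simari, and Callahan bounded the number of iterations by $O(|P|\cdot d_*^{in}\cdot t_{max}\cdot|E|)$, where $d_*^{in}$ is the maximum in-degree. We determine the worst case to within one iteration. It is $O(|P|\cdot|V|\cdot(t_{max}+1))$, and it is independent of the network when all rules have positive delay.

We then study running time. Let $S$ be the size of the rules and constraints multiplied by the size of the network and facts, and let $N=S(t_{max}+1)$. The (non-canonical) minimal model can be computed in $O(N\log N)$ time using sequential tapes and $O(S)$ words of random-access memory. With no complexity assumption, we prove that deterministic machines with tapes and $S\,\mathrm{polylog}\,N$ random-access memory can improve this worst-case time by at most a polylogarithmic factor. This holds even when $t_{max}$ exceeds any fixed power of $S$. It follows that consistency and entailment are not in PTIME when times and delays are written in binary.

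## 1 Introduction and Related Work

Rumors, infections, and new products spread along the edges of a network, often with a delay: what a person does today may depend on what several neighbors did last week. Shakarian, Simari, and Callahan (2013) describe such processes in MANCaLog, a rule language in which nodes and edges carry interval-valued labels. The outcome of a process is the minimal model of a program $P$, which they obtain by iterating an operator $\Gamma$. Their main theorem states that, on a network $(V,E)$ with time points $0,\dots,t_{max}$, the iteration converges after
$$O(|P|\cdot d_*^{in}\cdot t_{max}\cdot|E|)\tag{1}$$
applications. In this paper we replace (1) by a bound that is attained up to one application. We then ask how much time can be saved by abandoning the iteration altogether.

### 1.1 Criteria for Tractability

Let $p$ be the total size of the rules and integrity constraints, and let $n$ be the number of nodes, edges, and facts. We call $H=t_{max}+1$ the *horizon*, and write $S=pn$ and $N=pnH$. We assess tractability by three criteria.

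(i) *Number of iterations.* Suppose there are $r$ rules of delay zero and $q$ integrity constraints, and that the least positive delay is $\delta$. Then $\Gamma$ converges within
$$(\lfloor t_{max}/\delta\rfloor+1)\bigl((r+q)|V|+1\bigr)+1$$
applications, and the factor $|V|$ can be dropped if $r=0$. Both bounds are attained up to an additive 1 (Theorem 3.1).

(ii) *Time and memory.* The minimal model can be computed in $O(N+p\log p)$ time. Alternatively, it can be computed in $O(N\log N)$ time with tapes and $O(S)$ random-access memory (Theorem 3.2).

(iii) *Optimality.* Multitape Turing machines need $pnH/\mathrm{polylog}\,N$ steps for every large triple $(p,n,H)$ whose entries exceed a fixed power of $\log N$ (Theorem 4.1). For machines that also have $S\,\mathrm{polylog}\,N$ random-access memory, the same bound holds at some triple in a specified range above each such triple (Theorem 4.2). In particular, no polynomial amount of preprocessing reduces their cost per time point to $S^{1-\varepsilon}$.

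The lower bounds concern deterministic machines, and the hard programs use both zero delays and long delays. With unrestricted random-access memory, we prove only that the exponent of $H$ is at least $1/2$. As in the theorem we improve, we treat ordinary models and not canonical ones.

### 1.2 Related Work

Bound (1) also appears in the report of Shakarian, Simari, and Schroeder (2013). The closest later result we know concerns LAT logic, a successor of MANCaLog. For consistent programs, Mukherji et al. (2025, Theorem 4.2) bound the number of iterations by the product of the lattice height, the number of ground atoms, and $t_{max}$. Frisk et al. (2026) give asymptotically tight iteration bounds for Datalog over stable semirings, and a lower bound for the class of relaxation algorithms. Table 1 compares the results on annotated temporal programs.

| | Shakarian et al. | LAT logic | This paper |
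|---|---|---|---|
| Iterations | bound (1) | height × atoms × $t_{max}$ | $O((r+q+1)\lvert V\rvert H)$ |
| Iterations, all delays positive | as above | as above | at most $(q+1)H+1$ |
| Matching examples | | | within one iteration |

*Table 1. Convergence bounds.*

Our upper bounds use familiar ideas. Theorem 3.1 refines the usual counting argument for Datalog. Theorem 3.2 adapts the counters of Dowling and Gallier (1984), whose Horn algorithm also yields product bounds for guarded Datalog (Gottlob et al. 2002). Its use of tapes follows Pippenger (1977).

Unconditional polynomial lower bounds have been obtained by diagonalization for pebble games (Adachi et al. 1984), consistency tests (Berkholz 2013), and pushdown reachability on Turing machines (Balasubramanian and Majumdar 2026). Two of our tools adapt known simulations:

- Heath et al. (2023) and Heath (2023) showed that cyclic circuits simulate random access with polylogarithmic overhead, using on-line routing and trees of read-once cells. Lemmas 4.2 and 4.3 recast these ideas in a shift-invariant form.
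- Lemma 4.4 is a version of the oblivious simulation of Pippenger and Fischer (1979).

We prove the forms that we need. Direct diagonalization with these tools covers only machines with less memory than our own algorithm uses. To pass this limit we chain simulations together, in the spirit of Cook's (1973) proof of the nondeterministic time hierarchy.

Section 2 recalls the language. Section 3 proves the convergence bound and gives the algorithm, Section 4 proves the lower bounds, and Section 5 lists open questions.

## 2 The MANCaLog Language: Syntax and Semantics

We recall the definitions of Shakarian, Simari, and Callahan in a compact form. A network is a nonempty directed graph $G=(V,E)$, with loops allowed. Its *components* are its nodes and edges. Each label is either *fluent* or *non-fluent*.

**Definition 2.1 (Atoms and Worlds).** An *atom* $\langle L,bnd\rangle$ consists of a label and an interval $bnd\subseteq[0,1]$. A *world* $W$ assigns an interval to each label. It satisfies $\langle L,bnd\rangle$ iff $bnd\neq\emptyset$ and $W(L)\subseteq bnd$. Formulas are Boolean combinations of atoms, and $\mathsf{Tr}$ is a tautology.

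**Definition 2.2 (Program).** A *program* is a finite set of the following items.

- *Facts* $(a,c):[t_1,t_2]$, where $a$ is an atom and $c$ is a component. Non-fluent facts span $[0,t_{max}]$, and there is at most one for each label and component.
- *Integrity constraints* $a\hookleftarrow h$, where $a$ is a fluent atom and $h$ is a conjunction of atoms.
- *Rules* $L\stackrel{\Delta t}{\leftarrow}f,(g_{edge},g_{node},h)_{ifl}$, where $L$ is fluent, $\Delta t\ge0$ is the *delay*, $f,g_{edge},g_{node}$ are non-fluent formulas, and $h$ is a conjunction of atoms.

The *influence function* $ifl$ maps pairs of natural numbers to intervals. It is computable in constant time, and $ifl(x',y)\subseteq ifl(x,y)$ for $x'>x$. In both rules and constraints, we call $h$ the *test*.

An *interpretation* $I$ assigns a world $I(t)(c)$ to each time point and component. Equivalently, it assigns an interval to each *cell* $(t,c,L)$. We write $J\subseteq I$ for inclusion in every cell.

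**Definition 2.3 (Imposed Bounds).** The bounds *imposed* in $I$ are as follows.

- A fact $(\langle L,bnd\rangle,c):[t_1,t_2]$ imposes $bnd$ on $(t,c,L)$ for $t_1\le t\le t_2$.
- A constraint $\langle L,bnd\rangle\hookleftarrow h$ imposes $bnd$ on $(t,c,L)$ if $I(t)(c)\models h$.
- A rule imposes $ifl(x,y)$ on $(t,v,L)$ if $t\ge\Delta t$ and node $v$ satisfies $f$ at time $t-\Delta t$. Here $y$ counts the *eligible* edges $(u,v)$: those for which, at that time, the edge satisfies $g_{edge}$ and $u$ satisfies $g_{node}$. The number $x$ counts the eligible edges for which $u$ also satisfies $h$ at that time.

**Definition 2.4 (Model).** An interpretation is a *model* if:

1. every cell is nonempty and is contained in all bounds imposed on it;
2. every cell named by a non-fluent fact equals the interval of that fact; and
3. every cell on which nothing is imposed equals $[0,1]$.

The following program will show that our convergence bound is tight.

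**Example 2.1.** Fix $r,q\ge0$, $\delta\ge1$, and $|V|\ge2$. The network is a directed cycle with an additional loop at one node $v_0$. Thus $v_0$ has in-degree 2 and all other nodes have in-degree 1.

There is one label $L$. Put $Z=q+r+1$, $J_i=[i/Z,1]$, and $a_i=\langle L,J_i\rangle$. A node has *level* $i$ if its interval is $J_i$. The program consists of:

- the fact $(a_1,v_0):[0,0]$;
- the constraints $a_{i+1}\hookleftarrow a_i$ for $1\le i\le q$;
- for $q+1\le i\le q+r$, a rule of delay zero with test $a_i$. Its influence function returns $J_{i+1}$ if $x\ge y=2$. If $x\ge y=1$, it returns $J_1$ for $i=q+1$ and $J_i$ for larger $i$;
- a rule of delay $\delta$ with test $a_Z$, whose influence function returns $J_1$ if $y=2$ and $x\ge1$.

All other values of the influence functions are $[0,1]$, and all non-fluent formulas are $\mathsf{Tr}$. ■

## 3 Consistency, Entailment, and Fixpoint Convergence

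A program is *consistent* if it has a model. It *entails* $(a,c):[t_1,t_2]$ if every model satisfies $a$ at $c$ throughout $[t_1,t_2]$. Its *minimal model* is a model $I$ such that $J\subseteq I$ for all models $J$.

**Definition 3.1 ($\Gamma$ Operator).** $\Gamma_P(I)$ is obtained by intersecting each cell of $I$ with all bounds imposed on it in $I$.

The proof of (1) counts how often intervals can shrink. We count how often tests can become true, and we treat independent time points simultaneously.

**Theorem 3.1.** *Let $P$ have $r$ rules of delay zero and $q$ integrity constraints. Let $D=\lfloor t_{max}/\delta\rfloor+1$, where $\delta$ is the least positive delay, or $D=1$ if there is none. Put*
$$m=\begin{cases}(r+q)|V|&\text{if }r\ge1,\\ q&\text{if }r=0.\end{cases}$$
*Then $\Gamma_P^k(I)=\Gamma_P^{k+1}(I)$ for every interpretation $I$ and $k=D(m+1)+1$.*

*Conversely, for all $r,q,t_{max}\ge0$, $\delta\ge1$, and $|V|\ge2$, some program and interpretation require $k\ge D(m+1)$.*

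*Proof.* Write $I_j=\Gamma_P^j(I)$. Intervals only shrink, so a true test stays true. Only facts affect non-fluent labels, so these labels are constant for $j\ge1$.

Divide the time points into $D$ layers according to $\lfloor t/\delta\rfloor$, using a single layer if there is no positive delay. Put $j_s=1+s(m+1)$. We show by induction on $s$ that, for $t$ in layer $s$, $I_j(t)$ is constant for $j\ge j_{s+1}$.

A rule of positive delay reads only earlier layers. Hence the bounds it imposes at time $t$ are the same in all $I_j$ with $j\ge j_s$.

Suppose $r\ge1$. Let $\Theta_j$ be the set of pairs $(h,v)$ such that $h$ is the test of a constraint or a zero-delay rule, $v$ is a node, and $I_j(t)(v)\models h$. For $j\ge j_s$, the bounds imposed in $I_j$ on nodes at time $t$ depend only on $\Theta_j$. These sets increase and have at most $m$ elements, so $\Theta_j=\Theta_{j+1}$ for some $j\in[j_s,j_s+m]$. Application $j+2$ then imposes on these nodes the same bounds as application $j+1$, and changes nothing there. The same holds for all later applications. So the nodes at time $t$ are constant from index $j+1\le j_{s+1}$ on.

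An edge is affected only by facts and by the constraints evaluated at that edge. The same argument therefore applies to each edge separately, with $q\le m$ tests. If $r=0$, it also applies to each node separately. This completes the induction, and $j_D=D(m+1)+1$.

For the converse, take Example 2.1 and start with $[0,1]$ in every cell. The first application gives $v_0$ level 1 at time 0. Suppose $v_0$ has just reached level 1 at time $t$.

If $r=0$, it reaches level $Z$ after exactly $q=m$ more applications. If $r\ge1$, each node in turn takes $q$ applications to climb to level $q+1$, and one more to affect its successor. So $v_0$ reaches level $q+2$ after exactly $(q+1)|V|$ applications. Each of the remaining $r-1$ increases at $v_0$ requires its current level to travel around the cycle, which takes $|V|$ applications. Again $v_0$ reaches level $Z$ after exactly $m$ applications.

One further application gives $v_0$ level 1 at time $t+\delta$. Hence each of the first $D(m+1)$ applications changes the interpretation. □

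For $t_{max}\ge1$ and networks without isolated nodes, this improves (1) by a factor of order at least $d_*^{in}|E|/|V|$, which is $|V|^2$ on dense networks. The numbers of facts and of positive-delay rules do not enter the bound.

To obtain the minimal model, the starting point matters. If the iteration starts with $[0,1]$ everywhere, a negated non-fluent atom can trigger a rule before the facts have been read. We therefore start from $I_P$, in which each cell is the intersection of $[0,1]$ with the bounds imposed on it by facts. Let $I^*$ be the limit of the iteration from $I_P$.

Call $J$ *stable* if $J\subseteq I_P$, $J$ agrees with $I_P$ on non-fluent labels, and $\Gamma_P(J)=J$. The next lemma is the correctness theorem of Shakarian et al. with the starting point made explicit.

**Lemma 3.1.** *$I^*$ is stable and contains every stable interpretation. The program is consistent iff $I^*$ has no empty cell. In that case $I^*$ is the minimal model, and it satisfies exactly the entailed facts.*

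*Proof.* Stability of $I^*$ is immediate. Suppose that $J\subseteq I$ and that they agree on non-fluent labels. They have the same eligible edges, and every test true in $I$ is true in $J$. Since influence functions shrink as $x$ grows, $\Gamma_P(J)\subseteq\Gamma_P(I)$. By induction, every stable $J$ is contained in $I^*$.

Every model is stable, so there is no model if $I^*$ has an empty cell. Otherwise $I^*$ satisfies conditions 1 and 2 of Definition 2.4. An item that imposes a bound on a cell during the iteration still imposes one in $I^*$, which gives condition 3. Finally, a fact true in $I^*$ is true in every $J\subseteq I^*$. □

To discuss running time, we fix a machine model.

**Definition 3.2 (Machine).** A *machine* is a deterministic random-access machine with a fixed number of registers and a fixed number of unbounded tapes. Registers, memory cells, and tape cells hold words. The usual arithmetic and bitwise operations, comparisons, memory accesses, and moves of a tape head by one cell each cost one step. The *memory* of a run is the number of distinct random-access cells it touches; tapes are not counted.

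Programs are supplied on a tape, and words have $O(\log N)$ bits. Labels and components are numbered consecutively, interval endpoints can be compared in constant time, and rules with delay above $t_{max}$ are discarded. The size $p\ge1$ counts symbols, with each label or number counting as one. Multitape Turing machines are a special case of machines with memory zero.

**Theorem 3.2.** *Consistency and entailment can be decided, and the minimal model of a consistent program can be written out,*

1. *in $O(N+p\log p)$ time; or*
2. *in $O(N\log(2H)+p\log p)$ time with $O(S)$ memory.*

*Proof.* First evaluate all non-fluent formulas at all components, count the eligible edges for each rule and node, and group the facts by label and component. This takes $O(S)$ time.

An inclusion $W(L)\subseteq bnd$ between nonempty intervals consists of a left-endpoint condition and a right-endpoint condition. For each label, sort the left conditions occurring in tests by strength, and likewise the right conditions. This takes $O(p\log p)$ time. A test containing an empty interval is never true.

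Now process $t=0,\dots,t_{max}$ in order. Keep a table of the cells at time $t$ whose label occurs in a rule or constraint, or whose label and component occur together in a fact. There are $O(S)$ of these, and all other cells are $[0,1]$. Initialize the table from the facts and from the *messages* due at $t$, which are defined below. Apply $ifl(0,y)$ for each zero-delay rule at each node satisfying its formula $f$.

Each cell has two pointers into the sorted lists of its label. They advance past the conditions that the cell satisfies, initially and whenever it shrinks. Each pair of a test and a component has a counter of outstanding conditions. When a counter is first zero, we proceed as follows.

- For a constraint, apply its bound at that component.
- For a zero-delay rule and a node $u$, visit each eligible edge $(u,v)$ such that $v$ satisfies $f$. Increase the count $x$ for that rule at $v$, and apply $ifl(x,y)$.

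Pointers never move backwards, and each pair of a rule and an edge is visited at most once. So this takes $O(S)$ time.

Then output the table and evaluate the positive-delay rules on it, again in $O(S)$ time. Each resulting bound is a message, due at $t+\Delta t$. It is discarded if that time exceeds $t_{max}$.

By induction, every bound applied contains the corresponding cell of $I^*$. So if a cell becomes empty, we may report inconsistency. Otherwise the output is stable and contains $I^*$, and by Lemma 3.1 it equals $I^*$. A query fact can be checked as the output is produced. Keeping one list of messages for each due time proves part 1.

For part 2, use a tape as a stack and recurse over dyadic time intervals. The call for an interval $J$ receives the messages created before $J$ and due in $J$. It replaces them by the messages created in $J$ and due later. For a single time point, this is the computation above. Otherwise, use scratch tapes to bring the messages due in the first half to the top, and recurse on that half. Among the remaining and returned messages, bring those due in the second half to the top, and recurse again. Separators on the stack record the state of the recursion.

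A call handles a message only if its interval contains the creation time or the due time. Each of the $O(N)$ messages therefore costs $O(\log(2H))$ steps. □

## 4 The Cost of a Long Horizon: Simulations and Lower Bounds

Theorem 3.2 spends about $S$ steps on each time point. Since the rules and the network never change, one might hope to analyze them once and then advance faster. We show that this is impossible with comparable memory.

Call a program *simple* if its only intervals are $[0,0]$, $[1,1]$, and $[0,1]$, and its only influence function is
$$any(x,y)=\begin{cases}[1,1]&\text{if }x\ge1,\\ {[0,1]}&\text{otherwise.}\end{cases}$$
A *solver* is a machine that decides consistency, or decides entailment, for simple programs. An instance has *type* $(p,n,H)$ if its two sizes are at most $p$ and $n$ and its horizon is $H$.

Our plan is to make an instance of type $(p,n,H)$ simulate nearly $pnH$ steps of any machine with nearly $pn$ memory. We begin with an intermediate language.

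**Definition 4.1 (Register Program).** Let $K=2^k$ with $k\ge1$. A *register program* on the grid $\{0,\dots,H-1\}\times\mathbb Z_K$ has finitely many registers, each of a fixed word length. Its instructions have the form
$$R(t,x):=g\bigl(t,x,R_1(t-\delta_1,x-d_1),\dots,R_\nu(t-\delta_\nu,x-d_\nu)\bigr)\quad\text{if }guard.$$
Here $\nu\ge0$, the offsets $\delta_i\ge0$ and $d_i$ are constants, and $g$ and $guard$ are Boolean circuits with the same inputs.

An instruction applies at a point if its operands lie in the grid and have received words for which the guard is true. The *closure* is the least set of assignments closed under the instructions. It is *single-valued* if no register receives two different words at one point. The *size* of the program is the total size of its circuits, including inputs and outputs.

The first lemma distributes the coordinate $x$ between labels and nodes. This is the source of the product $pn$.

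**Lemma 4.1.** *Let $K=K_1K_2$, and let a register program have size $s$. Put $s'=s+\log^2(HK)$. In $(K_1+K_2)\,\mathrm{poly}(s')$ time and $\mathrm{poly}(s')$ memory, one can write a simple program $P$ of type $(O(s'K_1),O(s'K_2),H)$ with the following property.*

*If the closure is single-valued, then for each register bit and grid point there is an explicit fact that $P$ entails iff the bit receives the value 1 there. Adding one fact to $P$ gives a simple program that is inconsistent under exactly the same condition.*

*Proof.* We first translate into Horn clauses of the two forms
$$A(t,x)\leftarrow B(t,x)\wedge C(t,x),\qquad A(t,x)\leftarrow B(t-\delta,x-d),$$
with the single fact $O(0,0)$. Each bit is represented by two predicates, its *rails*, which assert that it is 0 and that it is 1.

To obtain a rail for a bit of $t$ or $x$, start from $O$ and pass through all bit positions of both coordinates, using a fresh predicate at each stage. At each other position, allow both no shift and a shift by the corresponding power of two. At the chosen position, allow only the shift prescribed by the rail. All these rails together need $O(\log^2(HK))$ clauses.

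For each instruction, copy the rails of its operands by shift clauses. Derive a predicate *Ready* wherever every input bit has a rail. For each gate and each row of its truth table, add a clause deriving the output rail from the input rails. Finally, derive the rails of $R$ from *Ready*, the 1-rail of the guard, and the output rails of $g$.

By induction on the closure, every assignment has its rails derived. Conversely, every derived register rail describes an assignment, by induction on Horn derivations. Indeed, *Ready* then implies that all operands have received words. By single-valuedness, their derived rails agree with these words, so the gates are evaluated correctly.

Now write $x=\alpha+K_1v$, with $0\le\alpha<K_1$ and $v\in V=\mathbb Z_{K_2}$. Introduce a fluent label $A_\alpha$ for each predicate $A$ and each $\alpha$. Abbreviate $\langle L,[1,1]\rangle$ by $[L]$. The Horn fact becomes $([O_0],0):[0,0]$, and a conjunctive clause becomes the $K_1$ constraints $[A_\alpha]\hookleftarrow[B_\alpha]\wedge[C_\alpha]$.

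For a shift clause and each $\alpha$, write $\alpha-d=\alpha'-K_1e$ with $0\le\alpha'<K_1$. Add the rule
$$A_\alpha\stackrel{\delta}{\leftarrow}\mathsf{Tr},\ ([E_e],\mathsf{Tr},[B_{\alpha'}])_{any}.$$
For every residue $e$ modulo $K_2$ that occurs, include all edges $(v-e,v)$, each with a non-fluent fact asserting $[E_e]$. A clause gives rise to at most two values of $e$. This yields the stated sizes, and loops over $\alpha$ and $v$ write the program within the stated resources.

For the displayed rule, $(v-e,v)$ is the only eligible edge into $v$. Hence $I^*$ has $[1,1]$ in cell $(t,v,A_\alpha)$ iff $A(t,\alpha+K_1v)$ is derivable, and all other fluent cells are $[0,1]$. Lemma 3.1 gives the claim about entailment.

For consistency, add a fact imposing $[0,0]$ on the queried cell. This satisfies no new test. The iteration is therefore otherwise unchanged until $[1,1]$ is imposed on that cell, at which point the cell becomes empty. □

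Instructions use only fixed offsets. The next lemma lets them read computed positions within a row $t$, which we omit from the notation.

**Lemma 4.2.** *There is a register program of size $\mathrm{poly}(k,w)$, with a target register $Tgt$ and $w$-bit registers $Dat$ and $Ans$, that assigns neither $Tgt$ nor $Dat$ and has the following property.*

*Suppose $Tgt(u)=z_u$ is supplied for all $u$ in an initial segment of $\{0,\dots,K-1\}$, where the $z_u\in\mathbb Z_K$ are distinct. Suppose $Dat$ is supplied at an arbitrary set of positions. Then the closure is single-valued. Moreover, $Ans(u)$ is assigned exactly when $Tgt(u)$ and $Dat(z_u)$ are supplied, and it equals $Dat(z_u)$.*

*Proof.* Put $h_j=2^{k-j}$. A *$j$-bucket* consists of $h_j$ consecutive positions starting at a multiple of $h_j$. Let $\beta_j(z)=\lfloor z/h_{j+1}\rfloor\bmod2$. Set $X_0=Tgt$. For $0\le j<k$ and $\beta\in\{0,1\}$, use the following instructions.

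1. Set $C_j(x):=0$ if $h_j\mid x$. Otherwise set $C_j(x):=C_j(x-1)+\beta_j(X_j(x-1))$.
2. If $z=X_j(x)$ has $\beta_j(z)=\beta$, set $U_{j,\beta,0}(x):=(z,e)$. Here $e=C_j(x)$ for $\beta=0$, and $e=(x\bmod h_j)-C_j(x)$ for $\beta=1$.
3. For $0\le i<k$, copy $(z,e)$ from $U_{j,\beta,i}(x)$ to $U_{j,\beta,i+1}(x-2^ie_i)$, where $e_i$ is bit $i$ of $e$. This is one instruction for each value of $e_i$.
4. Copy $z$ from $U_{j,\beta,k}(x)$ to $X_{j+1}(x+\beta h_{j+1})$.

For request $u$, let $o_j(u)$ be the start of the $j$-bucket containing $z_u$. Let $\rho_j(u)$ count the earlier requests with targets in that bucket. The targets are distinct, so $\rho_j(u)<h_j$. We claim that $X_j$ holds $z_u$ at $o_j(u)+\rho_j(u)$, and holds nothing else.

This is true for $j=0$. If it holds for $j$, the requests of each bucket occupy an initial segment of that bucket, in order. So $C_j$ is defined at their positions, and $e$ counts the earlier requests of the bucket with the opposite value of $\beta$. Thus $\rho_{j+1}(u)=\rho_j(u)-e$.

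After $i$ steps of type 3, the request is at
$$o_j(u)+\rho_{j+1}(u)+2^i\lfloor e/2^i\rfloor,$$
which lies in its bucket. Among requests with the same bucket and the same $\beta$, the rank $\rho_{j+1}(u)$ strictly increases with $u$, and $e$ does not decrease. So no two requests collide. Step 4 now gives the claim for $j+1$. At level $k$, request $u$ is at position $z_u$.

To return the data, give each register $Y$ among the $X$'s and $U$'s a twin $Y'$, with $X_k'=Dat$ and $X_0'=Ans$. Each instruction of types 2–4 takes a request from some $Y(x)$ to some $Z(x+d)$, under a condition on the word in $Y(x)$. Add the instruction $Y'(x):=Z'(x+d)$, which also reads $Y(x)$ and has the same condition. The routes are disjoint and do not branch. Hence these instructions copy each supplied $Dat(z_u)$ back along the route of $u$, and assign nothing else. □

One row can now perform a whole random-access computation. A *page* is a list of $W$ words. A *page recurrence* consists of positive delays $\delta_0,\dots,\delta_{\nu-1}$ and a machine $\Phi$ without tapes. The machine starts with $t$ and some fixed parameters in its registers, and with pages $y_{t-\delta_0},\dots,y_{t-\delta_{\nu-1}}$ in its first $\nu W$ cells. It leaves $y_t$ in its first $W$ cells. Pages of negative index, and all other initial memory cells, are zero.

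**Lemma 4.3.** *Let $T=K/2\le 2^w$. Suppose that, for each $t<H$, $\Phi$ uses $w$-bit words and at most $T-(\nu+1)W$ steps. Then there is a single-valued register program in which a register $Rd$ holds word $u$ of $y_t$ at $(t,T-W+u)$. Its size and construction time are polynomial in $w$, $\nu$, and $\log(HK)$, with degree independent of $\Phi$.*

*Proof.* Row $t$ carries out $T$ steps. The first $\nu W$ steps write the input pages to memory, the last $W$ read the output page, and the steps in between run $\Phi$. Using dummy accesses, also after $\Phi$ halts, we may assume that step $x$ accesses exactly one address $a_x$. It reads a word $m_x$ and writes a word $m'_x$.

Register $St(t,x)$ will hold the program counter and registers before step $x$, and $Rd(t,x)$ will hold $m_x$. Register $In$ supplies the input pages:
$$In(t,x):=Rd(t-\delta_i,\ x+T-(i+1)W)\quad\text{if }iW\le x<(i+1)W\text{ and }t\ge\delta_i.$$
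At all other points, $In$ is set to zero. A circuit of polynomial size computes $a_x$ from $x$ and $St(t,x)$. Another computes $m'_x$ and the next value of $St$ from these together with $Rd(t,x)$ and $In(t,x)$. The value $St(t,0)$ is computed from $t$. It remains to supply $m_x$.

For $0\le j\le w$, let $\pi_j(x)$ be the latest step before $x$ whose address agrees with $a_x$ in the first $j$ bits. For $j\ge1$, let $\sigma_j(x)$ be the latest step before $x$ whose address agrees in the first $j-1$ bits and differs in bit $j$. Either may be undefined. We have $\pi_0(x)=x-1$ for $x>0$.

If $\pi_j(x)$ is undefined, so are $\pi_{j+1}(x)$ and $\sigma_{j+1}(x)$. Otherwise put $u=\pi_j(x)$. Every other step before $x$ with this $j$-bit prefix precedes $u$, so
$$(\pi_{j+1}(x),\sigma_{j+1}(x))=\begin{cases}(u,\sigma_{j+1}(u))&\text{if }a_u,a_x\text{ agree in bit }j+1,\\(\sigma_{j+1}(u),u)&\text{otherwise.}\end{cases}\tag{2}$$
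Each $\pi_j$ is injective where defined, because it maps a step to its predecessor among the steps with the same prefix.

Take copies $j=0,\dots,w$ of the program of Lemma 4.2, with suitable word lengths. For $x<T$, their intended inputs are:

- $Tgt_j(x)=\pi_j(x)$, or $T+x$ if this is undefined;
- $Dat_j(x)=(a_x,\sigma_{j+1}(x))$ for $j<w$;
- $Dat_w(x)=m'_x$.

For $x\ge T$, set $Dat_j(x):=0$. The targets of each copy are distinct.

Assign $Tgt_0$ directly. Using (2), compute $Tgt_{j+1}(x)$ and $Dat_j(x)$ from $St(x)$, $Tgt_j(x)$, and $Ans_j(x)$. Set $Rd(x):=Ans_w(x)$, and compute $Dat_w(x)$ by the circuit for $m'_x$. The intended value of $Ans_w(x)$ is the word last written to $a_x$, or zero if there is none. This is $m_x$.

The intended values, together with the closures that Lemma 4.2 gives for them, form a single-valued set closed under all instructions. So the closure contains nothing else.

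Conversely, all intended values are derived, by induction on $t$, then $x$, then $j$. Indeed, by Lemma 4.2, $Ans_j(x)$ needs only $Tgt_j(0),\dots,Tgt_j(x)$ and one value of $Dat_j$. That value belongs to an earlier step or is one of the constant zeros. □

Next we store the tapes of a machine in earlier time points, where rules with long delays can reach them.

**Lemma 4.4.** *Let $M$ be a machine started with its input in its registers, and let $B\ge1$ and $i\ge0$. Suppose $M$ uses at most $B$ memory. There is a page recurrence with $W=O(B)$, with $O(i+1)$ delays, and with $O(B+i)$ steps per page, that has the following property. For an explicit $\Lambda\le15(i+1)2^i$, the last word of $y_{\Lambda-1}$ is 1 if $M$ accepts within $B2^i$ steps, and 0 otherwise.*

*The machine $\Phi$ and the implied constants depend only on $M$. The parameters of $\Phi$ are $B$, $i$, and the input.*

*Proof.* Cut the tapes into *segments* of $B$ cells, and cut the run into *epochs* of $B$ steps. During an epoch, a head stays in its initial segment and the two adjacent ones.

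A page contains one segment of each tape and a *header*. The header holds the program counter, the registers, the head positions, the memory as a list of address–value pairs, and an acceptance flag, which is the last word of the page.

A *$j$-frame* is a sequence of $2^{j+2}+1$ pages, indexed by $|z|\le2^{j+1}$, with equal headers. It stores a window of consecutive segments of each tape. The *coordinate* $\eta$ of a head is the index of its segment in that window. A *$j$-block* starts with a $j$-frame in which all heads have $|\eta|\le2^j$. It ends with the $j$-frame for the same windows $2^j$ epochs later.

A 0-block consists of two frames. Each page of the second is computed by reading all five pages of the first and simulating one epoch. This takes $O(B)$ steps and uses the delays $1,\dots,9$.

For $j\ge1$, a $j$-block has the form
$$\Psi_0,\quad(j-1)\text{-block},\quad\Psi_1,\quad(j-1)\text{-block},\quad\Psi_2,$$
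where the $\Psi_s$ are $j$-frames. In $\Psi_0$ and $\Psi_1$, all heads have $|\eta|\le3\cdot2^{j-1}$. For $s\in\{0,1\}$ and each tape, choose the least $\xi\in\{-2,\dots,2\}$ with $|\eta-\xi2^{j-1}|\le2^{j-1}$ in $\Psi_s$.

In the first frame of the following sub-block, page $z$ takes its segment of that tape from page $z+\xi2^{j-1}$ of $\Psi_s$. This page exists, because $|z|\le2^j$. The header is copied with shifted coordinates.

Page $z$ of $\Psi_{s+1}$ reads page $z$ of $\Psi_s$, whose header determines the shifts $\xi$. For each tape, it takes the segment in page $z-\xi2^{j-1}$ of the sub-block's last frame if that page exists, and keeps the old segment otherwise. It takes the new header from the immediately preceding page. The first page of $\Psi_{s+1}$ shifts the coordinates back.

By induction, every block has the stated meaning. Apart from the delay 1, the distances just used depend only on $j$ and $\xi$, so each level needs at most 11 further delays. The block lengths satisfy $\Lambda_0=10$ and $\Lambda_j=2\Lambda_{j-1}+3(2^{j+2}+1)$, which gives $\Lambda_j\le15(j+1)2^j$.

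Use one $i$-block, starting from the initial configuration, and let all later pages be zero. The machine $\Phi$ finds the role of page $t$ by descending the recursion in $O(i+1)$ steps. □

The four lemmas combine as follows.

**Lemma 4.5.** *There are an absolute integer constant $\kappa$ and a fixed procedure with the following property. Let $M$ be a machine, and let $\ell$ be sufficiently large in terms of $M$. Let the input of $M$ consist of at most five numbers, each at most $2^\ell$, and let $\ell^\kappa\le p,n,H\le2^\ell$.*

*From these data and the code of $M$, the procedure writes a simple instance of type $(p,n,H)$, using $O(p+n)$ time and at most $\ell^\kappa$ memory. Suppose that $M$, on this input,*

- *halts within $pnH/\ell^\kappa$ steps,*
- *uses at most $pn/\ell^\kappa$ memory, and*
- *uses words of at most $\ell^2$ bits.*

*Then the query is entailed iff $M$ accepts. The same holds with inconsistency in place of entailment.*

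*Proof.* Use Lemmas 4.4, 4.3, and 4.1 with $w=2\ell^2$, and query the acceptance flag of page $\Lambda-1$. All polynomial degrees in those lemmas are absolute, and a factor $\ell$ absorbs the constants that depend on $M$. Hence there is an absolute $\kappa_0$ such that, for $K\le2^{2\ell}$ and $i\le\ell$:

- the two sizes are at most $K_1\ell^{\kappa_0}$ and $K_2\ell^{\kappa_0}$;
- the construction takes at most $(K_1+K_2)\ell^{\kappa_0}$ time and $\ell^{\kappa_0}$ memory;
- a row needs at most $B\ell^{\kappa_0}$ steps, including its input and output.

The construction does not run $M$, so the first two bounds hold however $M$ behaves.

Let $K_1$ and $K_2$ be the largest powers of two not exceeding $p/\ell^{\kappa_0}$ and $n/\ell^{\kappa_0}$. Put $B=\lfloor K/(2\ell^{\kappa_0})\rfloor$, and take the largest $i$ with $15(i+1)2^i\le H$. Then $B\ge pn/(16\ell^{3\kappa_0})$ and $2^i\ge H/(30\ell)$. So $\kappa=3\kappa_0+2$ suffices. □

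A direct diagonal argument gives the first lower bound. From now on, $\ell=\lceil\log_2(pnH)\rceil$.

**Theorem 4.1.** *There is a constant $c$ such that the following holds for every solver. If $\ell$ is sufficiently large and $p,n,H\ge\ell^c$, then on some simple instance of type $(p,n,H)$ the solver takes more than $pnH/\ell^c$ steps or uses more than $pn/\ell^c$ memory. In particular, a multitape Turing machine takes more than $pnH/\ell^c$ steps.*

*Proof.* Take $c=\kappa+1$, and suppose the solver stays within both bounds on this type. Define a machine $M$ as follows. On input $(e,p,n,H)$, it builds the instance of Lemma 4.5 for the machine with code $e$ on that same input. It runs the solver in a separate part of its memory, and returns the opposite of the verdict that the solver's answer indicates.

Let $e$ be the code of $M$. The run takes $O(p+n+pnH/\ell^c)$ time and $O(\ell^\kappa+pn/\ell^c)$ memory, with words of $O(\ell)$ bits. For large $\ell$ it meets all three conditions of Lemma 4.5. Hence $M$ accepts iff it rejects, a contradiction. □

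Theorem 4.1 does not cover Theorem 3.2, whose algorithm uses $O(pn)$ memory. A solver with that much memory is too large to be simulated by the instance it is solving. It can, however, be simulated by an instance with a slightly larger network or rule set. If the solver is fast, that instance can have a much shorter horizon. We repeat this step until the accumulated saving pays for keeping the entire memory on a tape.

**Theorem 4.2.** *For every integer $b\ge0$ and every $\varepsilon>0$, there is a constant $C$ such that the following holds for every solver. If $\ell$ is sufficiently large and $p,n,H\ge\ell^C$, then there are*
$$p\le p'\le p^{1+\varepsilon},\qquad n\le n'\le n^{1+\varepsilon},\qquad H\le H'\le H(pn)^2,$$
*and a simple instance of type $(p',n',H')$ on which the solver takes more than $p'n'H'/\ell^C$ steps or uses more than $p'n'\ell^b$ memory.*

*Proof.* Fix an integer $\theta\ge\max(5,4/\varepsilon)$. Put
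$$\mu=\ell^{\kappa+b+1},\qquad C=(\theta+1)(\kappa+b+1),$$
so that $\ell^C=\mu^{\theta+1}$. Let $S=pn$, and let $j$ be the least integer with $\mu^{(\theta-1)j}\ge S$. Since $\mu^{\theta+1}\le S^{1/2}$,
$$\mu^{(\theta+1)j}\le\mu^{\theta+1}S^{(\theta+1)/(\theta-1)}\le S^2.\tag{3}$$

For $0\le i\le j$, obtain *type $i$* from $(p,n,H)$ by multiplying the larger of $p,n$ by $\mu^i$, and multiplying $H$ by $\mu^{(\theta+1)(j-i)}$. By (3), $\mu^j\le\max(p,n)^{4/(\theta+1)}$. So all these types lie in the stated range, and their entries are at most $2^{2\ell}$.

Let $S_i$ be the product of the first two entries of type $i$, and let $N_i$ be the product of all three. Then
$$S_i=S\mu^i,\qquad N_i=N_0\mu^{-\theta i}.$$
Suppose that, for every $i$, the solver uses at most $N_i/\mu^{\theta+1}$ time and $S_i\ell^b$ memory on all simple instances of type $i$.

We apply Lemma 4.5 with $2\ell$ in place of $\ell$. Define one machine $M$, with input $(e,p,n,H,i)$ for $-1\le i\le j$, as follows.

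- For $i\ge0$, it builds the instance of type $i$ for machine $e$ on input $(e,p,n,H,i-1)$. It runs the solver and returns the indicated verdict.
- For $i=-1$, it performs the computation for $i=j$, but keeps its random-access memory on an extra tape, as a list of address–value pairs. It returns the opposite verdict.

Let $e$ be the code of $M$, and let $M_i$ denote the run with last argument $i$. All these runs use words of $O(\ell)$ bits. For $i\ge0$, building the instance takes $O(S_i)$ time, and $S_i\le N_i/\mu^{\theta+1}$ because $H\ge\ell^C$. Thus, with constants independent of $i$,
$$\mathrm{time}(M_i)=O(N_i/\mu^{\theta+1}),\qquad\mathrm{memory}(M_i)=O(S_i\ell^b).$$

For $0\le i<j$, these bounds are $O(N_{i+1}/\ell^{\kappa+1})$ and $O(S_{i+1}/\ell^{\kappa+1})$. For large $\ell$, they are below $N_{i+1}/(2\ell)^\kappa$ and $S_{i+1}/(2\ell)^\kappa$. By Lemma 4.5, $M_{i+1}$ returns the same verdict as $M_i$.

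The run $M_{-1}$ uses no random-access memory. It replaces each access of $M_j$ by a scan of $O(S_j\ell^b)$ tape cells, so
$$\mathrm{time}(M_{-1})=O\!\left(\frac{N_jS_j\ell^b}{\mu^{\theta+1}}\right)=O\!\left(N_0\cdot\frac{S}{\mu^{(\theta-1)j}}\cdot\frac{\ell^b}{\mu^{\theta+1}}\right)=O\!\left(\frac{N_0}{\ell^{\kappa+1}}\right).$$
By Lemma 4.5, $M_0$ returns the same verdict as $M_{-1}$. Therefore $M_{-1},M_0,\dots,M_j$ all agree. But $M_{-1}$ returns the opposite of $M_j$, a contradiction. □

We may take $H$ to be any fixed power of $pn$. Thus part 2 of Theorem 3.2 is optimal up to polylogarithmic factors among machines with $S\,\mathrm{polylog}\,N$ memory, even on such long horizons. The following corollary states some consequences in terms of the parameters of the instance itself.

**Corollary 4.1.** *Fix $0<\varepsilon<1/2$, $\gamma\ge1$, and an integer $b\ge0$.*

1. *No solver with $O(S\log^bN)$ memory runs in time $O(S^{1-\varepsilon}H+S^\gamma)$, or in time $O(S^\gamma H^{1-\varepsilon})$.*
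2. *No solver, whatever its memory, runs in time $O(S^\gamma H^{1/2-\varepsilon})$.*
3. *With times and delays in binary, neither consistency nor entailment is in PTIME.*

*Proof.* For part 1, apply Theorem 4.2 with memory exponent $b+1$ and range parameter 1. Take $p=n$ large and $H=(pn)^{\lceil2\gamma/\varepsilon\rceil}$. Put $S'=p'n'$. Then $S'\le(pn)^2$, so $(S')^\gamma\le(H')^\varepsilon$. Both proposed running times are therefore $O((S')^{1-\varepsilon}H')$. Since $\ell=O(\log S')$, this is eventually below $S'H'/\ell^C$. The memory is eventually below $S'\ell^{b+1}$, contradicting the theorem.

For part 2, keep the memory on a tape. This at most squares the running time, up to a constant factor, and contradicts part 1.

For part 3, a polynomial-time Turing machine would give a solver with memory zero and running time polynomial in $S$ and $\log(2H)$. This again contradicts part 1. □

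## 5 Conclusions and Future Work

We determined the worst-case number of applications of $\Gamma$ to within one. We also computed the minimal model in time nearly linear in the product of rule size, network size, and horizon. For deterministic machines whose random-access memory holds about one time point, this is optimal up to polylogarithmic factors. MANCaLog reasoning is thus polynomial in the value of $t_{max}$, and provably not in its length.

Several questions remain. With unrestricted random-access memory, our bounds leave the exponent of the horizon between $1/2$ and $1$. Theorem 4.2 locates a hard instance only within a range of types, and we do not know whether every type in that range is hard. Finally, the lower bounds do not cover randomized algorithms or programs with bounded delays.
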